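# TORSION STABILITY AND THE SIZE OF BLINDSPOTS IN TOPOLOGICAL MESSAGE PASSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Message passing on simplicial complexes can return the same output on inputs with different homology. Existing examples show that torsion can be missed, but not by how much. We determine the order of magnitude of the error. Suppose that two $d$-dimensional complexes on $n$ vertices are equivalent in counting logic with $k\ge 3d+3$ variables. For every prime $p$, the exponents of their cyclic $p$-torsion factors can be matched with error at most $(4d+4)\max\{0,\lfloor\log_p((6d+6)n/k)\rfloor\}$. For $d\ge2$, a construction attains this bound up to an absolute factor and a dimension-dependent constant inside the logarithm. Hence the Weisfeiler–Leman order needed for mod-$p$ Betti numbers is $\Theta_d(1+n/p)$, uniformly in $p$. Large discrepancies therefore need exponentially many vertices, but small discrepancies at high coefficient precision do not. For $k\ge10$, the smallest two-dimensional pair that agrees at order $k$ and whose first homology first differs modulo $p^s$ has $\Theta(kp+\sqrt{s\log p})$ vertices. The previous construction was exponential in $s$.

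## 1 INTRODUCTION

Topological neural networks update features along the incidences of a complex. Their distinguishing power is measured by Weisfeiler–Leman refinement and counting logic (Akbari et al., 2026). Local versions can confuse complexes with different Betti numbers (Eitan et al., 2025).

Anonymous (2026) showed that no fixed order $k$ removes such failures, even when field homology is supplied. Their pairs agree at order $k$, over every field and modulo $p^{s-1}$, but differ modulo $p^s$. They call $s$ the *coefficient depth*. The pairs have $O(k^2p^{4s})$ cells, yet their homology differs by only one factor of $p$ in one summand. This suggests a quantitative question: **how much torsion can a complex of a given size hide?**

Two measures must be kept apart. Depth locates the first difference. The *gap* measures how far the exponents of the cyclic factors move. The groups $\mathbb Z/2^s$ and $\mathbb Z/2^{s-1}$ have depth $s$ and gap $1$, whereas $\mathbb Z/2^s$ and $0$ have depth $1$ and gap $s$. Each group occurs in a 2-complex on $O(\sqrt s)$ vertices (Newman, 2019). We show that confusing the first pair at order $k\ge10$ takes $O(k+\sqrt s)$ vertices, while confusing the second takes $\Omega(k2^{s/12})$.

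Our contributions are:

- *A stability theorem.* Equivalent complexes have chain complexes that are isomorphic up to a controlled power of $p$, so their torsion is close (Theorem 4).
- *Matching constructions.* The bound has the correct growth and the correct vanishing threshold $k=\Theta_d(1+n/p)$ (Theorem 5, Corollary 6). Up to polynomial changes in size, the gap and the group orders are the only obstructions to confusing two $p$-groups (Theorem 7).
- *The minimum size of a blindspot.* We determine it in all three parameters $p,s,k$, up to an absolute constant (Theorem 8).

Earlier positive results concern characteristic zero (Holm, 2010), coprime characteristic on special structures (Dawar et al., 2019), and strongly regular graphs (Brouwer & van Eijl, 1992; Ducey et al., 2019). Theorem 4 covers every complex and every prime. Its proof combines classical maximal orders (Reiner, 1975) with an individualization argument that controls divisibility. The constructions build on Cai et al. (1992), Atserias et al. (2007) and Newman (2019). Appendix E separates the inherited steps from the new ones.

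## 2 OBSERVATION MODEL

Complexes are finite, nonempty and simplicial. Homology is integral unless coefficients are shown. Write $\mathbb Z_{(p)}$ for the integers localized at $p$, write $v_p$ for the valuation, and put
$$\lg_p x=\max\{0,\lfloor\log_p x\rfloor\}.$$

**Definition 1 (Counting equivalence).** Regard a complex of dimension at most $d$ as a structure on its vertices, with one relation that holds of $(u_0,\dots,u_d)$ when $\{u_0,\dots,u_d\}$ is a face. For any finite structures, $X\equiv_kY$ means that they satisfy the same sentences of the $k$-variable counting logic $\mathsf C^k$. The *type* $\operatorname{tp}(\bar u)$ of a tuple of length at most $k$ records its length and the $\mathsf C^k$ formulas it satisfies.

We use the bijective game of Hella (1996). In each round Spoiler lifts one of $k$ pebble pairs, Duplicator names a bijection, and Spoiler places the pair on an element and its image. Duplicator can maintain a partial isomorphism forever exactly when the starting tuples have the same type.

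The observation $\mathsf{Obs}_k$ of Anonymous (2026, Definitions 1–2) consists of the colour histograms of a refinement on faces. For $k\ge2$, a $k$-tuple $u$ of faces starts with its atomic type, which records equality, dimensions, codimension-one incidence, and lower and upper adjacency. Each round appends a multiset indexed by pairs of faces $(\alpha,\beta)$. Its entries list the atomic type of $(u,\alpha,\beta)$ and the colours obtained by substituting $\alpha$ or $\beta$ at each position of $u$. In fixed dimension, the two notions of order agree up to a constant factor.

**Proposition 2 (Comparison of orders).** *For complexes of dimension at most $d$ and $k\ge2$,*
$$X\equiv_{(d+1)(k+3)}Y\ \Longrightarrow\ \mathsf{Obs}_k(X)=\mathsf{Obs}_k(Y)\ \Longrightarrow\ X\equiv_{k-1}Y.$$

A filtration $(X_t)$ is *intrinsic* if membership of a face in $X_t$ is a function of the type of its vertex tuple. The same function is used for both inputs.

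**Definition 3 (Torsion gap).** Write the $p$-primary torsion of a finitely generated abelian group $G$ as $\bigoplus_j\mathbb Z/p^{\lambda_j(G)}$, where $\lambda_1\ge\lambda_2\ge\cdots$ is padded with zeros. Put
$$\operatorname{gap}_p(G,G')=\max_j|\lambda_j(G)-\lambda_j(G')|,\qquad \operatorname{gap}_p(X,Y)=\max_i\operatorname{gap}_p(H_i(X),H_i(Y)).$$

The numbers $\lambda_j$ are the bar lengths of the arithmetic barcode of Ghrist & Ding (2025).

## 3 TORSION GAPS AND THE STABILITY THEOREM

### 3.1 Proof obligations

The upper and lower bounds each rest on two steps.

| | Requirement | Proof |
|---|---|---|
| O1 | Pinning few vertices removes large powers of $p$ from the type counts. | A |
| O2 | Such counts yield integral comparison maps. | B |
| O3 | Equations over $\mathbb Z/q$ are realized with $O(q)$ vertices per unknown. | C |
| O4 | Gap and depth can be increased while $q$ stays fixed. | D |

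### 3.2 The stability theorem

**Theorem 4 (Torsion stability).** *Let $X\equiv_kY$ be $n$-vertex complexes of dimension at most $d$, where $k\ge3d+3$. For a prime $p$, put*
$$\kappa=\Big\lfloor\frac{k}{3d+3}\Big\rfloor,\qquad h=(4d+4)\lg_p(n/\kappa).$$

1. *There are chain maps $\varphi:C_*(X;\mathbb Z_{(p)})\to C_*(Y;\mathbb Z_{(p)})$ and $\psi$ in the opposite direction, with $\psi\varphi=p^h\,\mathrm{id}$ and $\varphi\psi=p^h\,\mathrm{id}$.*
2. *Both maps preserve every intrinsic filtration.*
3. *The rational Betti numbers agree, and $\operatorname{gap}_p(X,Y)\le h$.*

**Theorem 5 (Large hidden torsion).** *There is an absolute constant $C$ with the following property. For all integers $k\ge d\ge2$ and $q\ge2$, there are complexes $X\equiv_kY$ of dimension at most $d$ on at most $Cdkq$ vertices, with equal rational Betti numbers, such that $H_*(Y)$ is torsion-free and $H_*(X)$ has an element of order $q^{\lfloor(d+1)/3\rfloor}$.*

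**Corollary 6 (Size, order and characteristic).** *Let $d\ge2$ and $k\ge3d+3$. The largest gap $\Delta$ between $\equiv_k$-equivalent $n$-vertex complexes of dimension at most $d$ satisfies*
$$\Big\lfloor\frac{d+1}3\Big\rfloor\lg_p\frac{n}{Cdk}\ \le\ \Delta\ \le\ (4d+4)\lg_p\frac{(6d+6)n}{k}.$$
*The least order that determines the mod-$p$ Betti numbers of all $n$-vertex complexes of dimension at most $d$ is $\Theta_d(1+n/p)$. This holds both for $\equiv_k$ and for $\mathsf{Obs}_k$.*

### 3.3 The smallest confusable pairs

The next result treats arbitrary pairs of $p$-groups. The implied constants in this subsection are absolute.

**Theorem 7 (Prescribed groups).** *Let $G,G'$ be finite abelian $p$-groups with gap $g\ge1$. Put $\mu=\log(|G||G'|)$ and let $k\ge15$. Consider complexes $X\equiv_kY$ of dimension at most four whose groups $H_3$ have torsion $G$ and $G'$. Their least possible number of vertices is*
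$$\Omega\big(kp^{g/20}+\mu^{1/4}\big)\qquad\text{and}\qquad O\big(kp^{g}+\mu^{1/2}\big).$$

Call two 2-complexes a *$(p,s,k)$-blindspot* if they have equal $\mathsf{Obs}_k$ and $s$ is the least $j$ with $H_1(X;\mathbb Z/p^j)\not\cong H_1(Y;\mathbb Z/p^j)$.

**Theorem 8 (Minimum blindspot size).** *For every prime $p$, $s\ge2$ and $k\ge10$, the least number of vertices in a $(p,s,k)$-blindspot is*
$$\Theta\big(kp+\sqrt{s\log p}\big).$$
*The upper bound is attained by connected pure complexes with $O(kp^2+s\log p)$ faces. Their chain complexes are isomorphic over every field and over $\mathbb Z/p^{s-1}$, and for some $b$,*
$$H_1(X)\cong\mathbb Z^b\oplus(\mathbb Z/p^s)^2,\qquad H_1(Y)\cong\mathbb Z^b\oplus\mathbb Z/p^s\oplus\mathbb Z/p^{s-1}.$$

These pairs retain the field agreement, shallow chain isomorphism and common torsion exponent of Anonymous (2026). Unlike the simplicial pairs there, they have a free summand in $H_1$.

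## 4 CONSTRUCTION AND PROOF OVERVIEW

### 4.1 Pinning and integral comparison

Equivalent inputs give isomorphic rational representations of one algebra of type matrices. The denominators needed for an isomorphism can be bounded by the sizes of the type classes.

To control those sizes, we use the potential $\sum_S\lfloor|S|/q\rfloor$, summed over vertex classes. It starts at no more than $n/q$ and never increases under refinement. It drops whenever a vertex is pinned in a class whose size is divisible by $q$. Thus $O_d(n/q)$ pins remove all such classes.

### 4.2 Small realizations

A three-variable equation over $\mathbb Z/q$ has $q^2$ solutions. Any two coordinates determine the third, so each solution can be given private edges without private vertices. This yields a pair on $O(kq)$ vertices with torsion $\mathbb Z/q$ on one side and none on the other.

Tensor powers of its presentation matrix enlarge the gap. Adjoining a $p^{s-1}$-th root of the distinguished class instead enlarges the depth, using only $O(s\log p)$ relations.

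### 4.3 Persistence and graph invariants

**Corollary 9.**

1. *In Theorem 4, suppose that $p>n/\kappa$. Then every intrinsic filtration gives isomorphic persistence modules on $X$ and $Y$ over $\mathbb F_p$.*
2. *If two $n$-vertex graphs are $\equiv_k$-equivalent with $k\ge3$, their sandpile groups have $p$-gap at most $4\lg_p(n/\lfloor k/3\rfloor)$. So do the cokernels of their adjacency matrices.*

Intrinsic persistence can therefore add distinguishing power beyond order $k$ only at primes $p=O_d(n/k)$.

## 5 CONCLUSION

Counting logic determines torsion approximately, with an error governed by $\log_p(n/k)$. It determines $p$-torsion exactly once $k$ reaches a suitable multiple of $1+n/p$. Hiding a gap costs exponentially many vertices, while hiding a difference at depth $s$ costs only a square root of $s$.

Two refinements remain open: the exact constant in Corollary 6, and the minimum number of *faces* in a blindspot, whose dependence on $k,p$ lies between $kp$ and $kp^2$.

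## APPENDIX OVERVIEW

A **Types and pinning.** Divisibility of class sizes and comparison of orders.
B **Integral comparison.** Maximal orders and the stability theorem.
C **Small affine realizations.** The basic pair and its pebble strategy.
D **Gap and depth.** Tensor powers, compression and size bounds.
E **Related work.** Inherited ingredients.

## A TYPES AND PINNING

### A.1 Removing divisible classes

Suppose that $\bar u$ and $\bar v$ have the same type, in one finite structure or in two. We use two standard facts.

- **(T1)** They satisfy the same atomic formulas. Permuting or deleting the same coordinates in both preserves equality of types.
- **(T2)** If $|\bar u|+j\le k$, they have equally many extensions by $j$ elements to each type.

For (T2), each type is isolated by one formula within the two structures. A counting quantifier gives the case $j=1$, and induction gives the rest.

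For $|\bar a|<k$, let $\Pi(\bar a)$ be the partition of the universe by $w\mapsto\operatorname{tp}(\bar aw)$.

**Lemma 10 (Pinning).** *Let a structure have $n$ elements. Let $q\ge2$, $r\ge1$ and $k\ge r(\lfloor n/q\rfloor+1)$. There is a tuple $\bar a$ of length at most $r\lfloor n/q\rfloor$ such that, whenever $|\bar u|<r$, no class of $\Pi(\bar a\bar u)$ has size divisible by $q$.*

*Proof.* Put $\Phi(\bar a)=\sum_{S\in\Pi(\bar a)}\lfloor|S|/q\rfloor$. Extending $\bar a$ refines the partition, so it cannot increase $\Phi$. The empty tuple satisfies
$$|\bar a|+r\Phi(\bar a)\le r\lfloor n/q\rfloor.\tag{1}$$
Among tuples satisfying (1), choose $\bar a$ with least $\Phi$.

Suppose that $|\bar u|<r$ and that $q$ divides $|S|$ for some $S\in\Pi(\bar a\bar u)$. Pick $w\in S$. Since $\Phi(\bar a)\ge\Phi(\bar a\bar u)\ge1$, inequality (1) gives $|\bar a\bar uw|\le r\lfloor n/q\rfloor<k$.

The set $\{w\}$ is a class of $\Pi(\bar a\bar uw)$. The classes inside $S$ therefore contribute at most $\lfloor(|S|-1)/q\rfloor=|S|/q-1$. Hence $\Phi(\bar a\bar uw)\le\Phi(\bar a)-1$. The tuple $\bar a\bar uw$ then satisfies (1), contrary to minimality. □

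### A.2 Proof of Proposition 2

An $i$-face is represented by exactly $(i+1)!$ injective vertex tuples. Equality and containment of faces are quantifier-free in these tuples. Reserve $d+1$ vertex variables for each face variable, split each counting quantifier by dimension, and multiply the thresholds by $(i+1)!$. Counting tuples needs no further variables (Anonymous, 2026, Lemma 76). Thus $X\equiv_{(d+1)(k+3)}Y$ makes the face structures $\mathsf C^{k+3}$-equivalent. Theorem 84 of that paper states that such structures have equal $\mathsf{Obs}_k$.

For the second implication, the multiset entries with $\alpha=\beta$ form the usual $k$-dimensional Weisfeiler–Leman update. Equal observations therefore give $\mathsf C^{k+1}$-equivalence of the face structures with dimension and codimension-one incidence (Cai et al., 1992). Given vertices span a face exactly when some face $y$ has a descending incidence path to each of them. These paths have length at most $d$ and can be expressed by alternating $y$ with one more variable. So every $\mathsf C^{k-1}$ vertex sentence translates into a $\mathsf C^{k+1}$ face sentence. □

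## B INTEGRAL COMPARISON

### B.1 The algebra of types

Fix $\ell\ge1$. Let $\Omega_X$ be the set of tuples in $X$ of lengths $1,\dots,\ell$, and put $U_X=\mathbb Z_{(p)}^{\Omega_X}$. A *type matrix* $A$ assigns to $(\bar u,\bar v)$ an entry in $\mathbb Z_{(p)}$ depending only on $|\bar u|$ and $\operatorname{tp}(\bar u\bar v)$. It defines an operator $A^X$ on $U_X$.

We use two facts about a finite-dimensional semisimple $\mathbb Q$-algebra (Reiner, 1975, §§10 and 18). Every $\mathbb Z_{(p)}$-order lies in a maximal order. Two lattices over a maximal $\mathbb Z_{(p)}$-order are isomorphic if their rational spans are isomorphic modules.

**Proposition 11 (Comparison maps).** *Let $X\equiv_kY$ be $n$-element relational structures. Suppose that $\kappa=\lfloor k/(3\ell)\rfloor\ge1$, and put $h=4\ell\lg_p(n/\kappa)$. There are linear maps $\varphi:U_X\to U_Y$ and $\psi:U_Y\to U_X$ that intertwine every type matrix and whose two composites are multiplication by $p^h$.*

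*Proof.* **Pinning.** Put $\eta=\lg_p(n/\kappa)$ and $q=p^{\eta+1}$. Then $q>n/\kappa$, so $\lfloor n/q\rfloor\le\kappa-1$. Apply Lemma 10 to $X$ with $r=2\ell$. The resulting tuple satisfies
$$|\bar a|+3\ell\le2\ell(\kappa-1)+3\ell\le k.\tag{2}$$
By (T2), some $\bar b$ in $Y$ has the same type as $\bar a$.

Colour $(\bar u,\bar v)\in\Omega_X^2$ by $(|\bar u|,\operatorname{tp}(\bar a\bar u\bar v))$, and colour $\Omega_Y^2$ in the same way using $\bar b$. Each realized colour $\tau$ has the same size $N_\tau$ on both sides. Choose the coordinates of $\bar u\bar v$ one at a time. By (T2), $N_\tau$ is a product of at most $2\ell$ class sizes covered by Lemma 10. Each has valuation at most $\eta$, so
$$v_p(N_\tau)\le h/2.\tag{3}$$

**Rational comparison.** Let $A^X_\tau$ be the indicator matrix of $\tau$. The $(\bar u,\bar v)$ entry of $A^X_\sigma A^X_\tau$ counts the tuples $\bar w$ for which $(\bar u,\bar w)$ has colour $\sigma$ and $(\bar w,\bar v)$ has colour $\tau$. By (2), (T1) and (T2), this count depends only on the colour of $(\bar u,\bar v)$ and is the same in $Y$. The identity is a sum of indicator matrices.

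Thus the $\mathbb Z_{(p)}$-spans of the two families are one ring $\Lambda$, with basis $(A_\tau)$, acting on both $U_X$ and $U_Y$. By (T1), it contains every type matrix and is closed under transposition. The latter property makes $\mathbb Q\Lambda$ semisimple.

On either side, $A_\tau$ has trace $N_\tau$ if $\tau$ is diagonal and trace $0$ otherwise. The modules $\mathbb QU_X$ and $\mathbb QU_Y$ have equal characters, so they are isomorphic.

**Denominators.** Choose a maximal order $\Gamma\supseteq\Lambda$. Its elements preserve the full lattice $\Gamma U_X$, so their traces lie in $\mathbb Z_{(p)}$. For $\gamma=\sum c_\tau A_\tau\in\Gamma$, this gives
$$c_\tau N_\tau=\operatorname{tr}(\gamma A_\tau^{\mathsf T})\in\mathbb Z_{(p)}.$$
By (3), $p^{h/2}\Gamma\subseteq\Lambda$. Therefore $U_X\subseteq\Gamma U_X\subseteq p^{-h/2}U_X$, and likewise for $Y$.

The rational isomorphism yields a $\Gamma$-isomorphism $\theta:\Gamma U_X\to\Gamma U_Y$. Restrict $p^{h/2}\theta$ to $U_X$ and $p^{h/2}\theta^{-1}$ to $U_Y$ to obtain $\varphi$ and $\psi$. □

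### B.2 From maps to invariant factors

**Lemma 12.** *Suppose that matrices over $\mathbb Z_{(p)}$ satisfy $p^hB=PAQ$ and $p^hA=P'BQ'$. Then $A$ and $B$ have equal rank, and the torsion groups of their cokernels have gap at most $h$.*

*Proof.* The two identities give equality of ranks. List the valuations of the nonzero Smith entries as $\sigma_1\le\dots\le\sigma_r$. The number of $j$ with $\sigma_j(A)<t$ is the least number of generators of the image of $A$ modulo $p^t$. The image of $PAQ$ is a subquotient of that finite abelian group, so it needs no more generators.

Hence $\sigma_j(A)\le\sigma_j(PAQ)=\sigma_j(B)+h$, and symmetrically. The reversed lists, padded with zeros, are the sequences of Definition 3. □

*Proof of Theorem 4.* Apply Proposition 11 with $\ell=d+1$. The following are type matrices:

- the projection $\pi_i$ onto injective $(i+1)$-tuples spanning a face;
- each permutation $\rho$ of the coordinates;
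- the alternating sum of coordinate deletions.

The oriented chain group is
$$C_i(X;\mathbb Z_{(p)})=\pi_iU_X\Big/\sum_\rho(\rho-\operatorname{sgn}\rho)\,\pi_iU_X,$$
and alternating deletion induces its boundary. So $\varphi$ and $\psi$ descend to the maps in item 1. Projection onto the ordered faces of an intrinsic $X_t$ is also a type matrix, which gives item 2.

We have $p^h\partial^Y=\varphi\partial^X\psi$ and the symmetric identity. Moreover, $H_i$ and $\operatorname{coker}\partial_{i+1}$ have the same torsion, since $C_i/\ker\partial_i$ is free. Lemma 12 bounds the gap. The rational Betti numbers agree because $\varphi$ is invertible over $\mathbb Q$. □

*Proof of Corollary 9.* In item 1 we have $h=0$. Thus $\varphi$ and $\psi$ are inverse filtered chain maps, and they remain so modulo $p$. For item 2, adjacency and Laplacian matrices are type matrices with $\ell=1$. The sandpile group is the torsion of the Laplacian cokernel. Apply Proposition 11 and Lemma 12. □

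## C SMALL AFFINE REALIZATIONS

### C.1 Submatrices of a boundary matrix

**Definition 13 (Window).** For $d\ge2$, a *$d$-window* $W=(V,E,T)$ consists of a nonempty finite set $V$, a family $E$ of $d$-subsets and a family $T$ of $(d+1)$-subsets. We regard it as a structure with two symmetric relations. The map $\partial_W:\mathbb Z^T\to\mathbb Z^E$ is the oriented simplicial boundary with the terms outside $E$ deleted. Put $P(W)=\operatorname{coker}\partial_W$.

Let $K$ be the complex on $V$ generated by $E\cup T$. Then $L=K\setminus(E\cup T)$ is a subcomplex of dimension at most $d-1$ containing every vertex. Define $\widehat W=K\cup(o*L)$, where $o$ is a new cone vertex.

**Lemma 14 (Realization).** *The complex $\widehat W$ is connected and has dimension at most $d$. Its reduced homology is $P(W)$ in degree $d-1$, free in degree $d$, and zero elsewhere. If $W\equiv_{k+d}W'$, then $\widehat W\equiv_k\widehat{W'}$.*

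*Proof.* The cone is contractible, so $\widetilde H_*(\widehat W)\cong H_*(K,L)$. The relative chain complex is exactly $\partial_W$, in degrees $d$ and $d-1$.

For equivalence, Duplicator matches the cone vertices and follows a winning $(k+d)$-pebble strategy on the windows. The pebbled non-cone vertices always have equal $\mathsf C^{k+d}$ types. Whether a nonempty set of them belongs to $K$, or to $L$, is expressible with at most $d$ additional variables. The pebbles therefore form a partial isomorphism of the realizations. □

### C.2 Relations without private vertices

A *triple system* is a finite abelian presentation of the following form. Some generators are declared *null*, that is, equal to zero. Every other relation is an ordered expression $\alpha+\beta+\gamma=0$ in literals $\pm x$ on three distinct generators. No two relations share two generators.

Its 2-window has the formal literals as vertices. Each relation contributes to $T$ a *central triangle* and three *flaps*:
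$$\{\alpha,\beta,\gamma\},\qquad\{-\alpha,\alpha,\beta\},\quad\{-\beta,\beta,\gamma\},\quad\{-\gamma,\gamma,\alpha\}.$$
The family $E$ consists of the sides of the central triangles and the edges $\{-x,x\}$ for non-null $x$.

**Lemma 15.** *The group $P(W)$ is the group presented by the triple system.*

*Proof.* Identify a literal $\alpha$ with the oriented edge $[-\alpha,\alpha]$, which is zero when its generator is null. Since two generators share at most one relation, the flap side $\{-\alpha,\beta\}$ is not in $E$. For the same reason, $\{\alpha,\beta\}$ lies in only one flap and one central triangle.

The flap eliminates this edge through $[\alpha,\beta]=-\alpha$. After these eliminations, the central triangle has boundary $-(\alpha+\beta+\gamma)$. □

**Telescopes.** For an integer $M\ge1$, take generators $u_0,\dots,u_{\lfloor\log_2M\rfloor}$. For each consecutive pair, add fresh generators $w,w'$, fresh null generators $z,z'$, and the relations
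$$w-u_j+z=0,\qquad w'-u_j+z'=0,\qquad w+w'-u_{j+1}=0.$$
Next start with a fresh null generator $y$. For each nonzero binary digit of $M$, in position $j$, add a fresh $y'$ with $y+u_j-y'=0$, and continue with $y'$ in place of $y$. Call the last generator $\omega$.

This triple system has $O(1+\log M)$ generators, each in at most four relations. It presents $\mathbb Zu_0$, with $\omega=Mu_0$. Declaring $\omega$ null gives a *closed telescope*, which presents $\mathbb Z/M$.

### C.3 The twisted pair

There is $\delta>0$ such that, for every large even $N$, some simple cubic graph on $N$ vertices has at least $\delta|S|$ edges leaving every vertex set $S$ with $|S|\le N/2$ (Bollobás, 1988). Given $k$, choose such a graph $H$ with $N>4(k+1)/\delta$ and $N=O(k)$.

Deleting at most $k+1$ edges leaves a *large component* with more than $N/2$ vertices. Otherwise some union of components would have between $N/4$ and $N/2$ vertices, contradicting expansion.

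Fix an edge $e_0$ and a vertex $v_0$ in the large component of $H-e_0$. Orient $H$, with incidence signs $\epsilon_{ve}=\pm1$, and order the three edges at each vertex. For $c\in\{0,1\}$, put $c_{v_0}=c$ and $c_v=0$ elsewhere.

Let $q\ge2$. Take generators $x_{e,i}$ for $e\in E(H)$ and $i\in\mathbb Z/q$. At every vertex $v$, using its fixed edge order, impose
$$\sum_{e\ni v}\epsilon_{ve}\,x_{e,i_e}=0\qquad\text{whenever}\qquad\sum_{e\ni v}\epsilon_{ve}\,i_e=c_v\ \text{ in }\mathbb Z/q.\tag{4}$$
Add a telescope for $M$ and the linking relation
$$\omega+x_{e_0,0}-x_{e_0,1}=0.\tag{5}$$
This is a triple system, because $H$ is simple and two indices in (4) determine the third.

Call its window $W_c(q,M)$. The *fibre* of $e$ consists of the vertices $\pm x_{e,i}$. The fibres have $O(kq)$ vertices in total, and (4) comprises $O(kq^2)$ relations.

**Lemma 16 (The two groups).** *With $b=N/2+1$,*
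$$P(W_0(q,M))\cong\mathbb Z^b\oplus\mathbb Z/(Mq),\qquad P(W_1(q,M))\cong\mathbb Z^b\oplus\mathbb Z/M.$$

*Proof.* At a vertex $v$ with edges $e,e',e''$, put $a_i=\epsilon_{ve}x_{e,\epsilon_{ve}i}$, and define $a'_j,a''_l$ likewise. Then (4) says that $a_i+a'_j+a''_l=0$ whenever $i+j+l=c_v$. Subtracting two relations with the same $l$ gives
$$a_{i+1}-a_i=a'_{j+1}-a'_j\qquad\text{for all }i,j.$$
The same holds for the other pairs of edges. For either sign $\epsilon_{ve}$, the left sides are the differences $x_{e,i+1}-x_{e,i}$, up to reindexing. Since $H$ is connected, all these differences equal one element $t$. Thus $qt=0$ and $x_{e,i}=y_e+it$, where $y_e=x_{e,0}$.

Under this substitution, the relations (4) are equivalent to $qt=0$ together with
$$\sum_{e\ni v}\epsilon_{ve}y_e+c_vt=0\qquad(v\in V(H)).$$
Replace the relation at $v_0$ by the sum of all vertex relations, which is $ct=0$. The other $N-1$ relations eliminate the edges of a spanning tree, working inward from its leaves to $v_0$. This leaves $b$ free generators. By (5), the remaining factor is $\langle t,u_0\mid qt,\ ct,\ Mu_0-t\rangle$. Apply Lemma 15. □

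**Lemma 17 (Pebble strategy).** *We have $W_0(q,M)\equiv_kW_1(q,M)$. Duplicator has a winning strategy that is independent of $M$ and fixes the telescope and the fibre of $e_0$ pointwise.*

*Proof.* A function $f:E(H)\to\mathbb Z/q$ defines the shift $\pm x_{e,i}\mapsto\pm x_{e,i+f(e)}$, extended by the identity on the telescope. Say that $f$ has *defect $w$* if $f(e_0)=0$ and
$$\sum_{e\ni v}\epsilon_{ve}f(e)=\mathbf 1[v=v_0]-\mathbf 1[v=w]\qquad\text{for all }v.$$

Such a shift matches the two windows except for the central triangles at $w$. Indeed, it matches (4) at every other vertex and fixes the faces arising from the telescope and (5). The edges and flaps at $w$ involve at most two fibres, and all index pairs occur on both sides.

Duplicator maintains a shift that agrees with the pebbles. Its defect lies in the large component left after deleting $e_0$ and all edges with pebbled fibres. Some fibre at the defect is then unpebbled, so the position is a partial isomorphism. Initially $f=0$ and $w=v_0$.

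After Spoiler lifts a pair, let $S$ consist of $e_0$ and the edges still pebbled. Then $|S|\le k$, and $w$ lies in the large component of $H-S$. For each edge $e$, choose $w_e$ in the large component of $H-(S\cup\{e\})$. There is a path from $w$ to $w_e$ in $H-S$. Adding a unit flow along it gives a function $f_e$ with defect $w_e$ that agrees with $f$ on $S$.

Duplicator's bijection shifts the fibre of $e$ by $f_e(e)$ and fixes the telescope. If Spoiler chooses that fibre, replace $f$ by $f_e$. If Spoiler chooses the telescope, keep $f$. In both cases the invariant is restored. □

## D GAP AND DEPTH

### D.1 Tensor powers

**Lemma 18.** *For a 2-window $W=(V,E,T)$ and $m\ge1$, there is a $(3m-1)$-window $W^{[m]}$ on $m|V|+m-1$ vertices with*
$$P(W^{[m]})\cong\operatorname{coker}\big(\partial_W^{\otimes m}\big).$$
*The operation preserves $\equiv_k$.*

*Proof.* Take disjoint copies $V_1,\dots,V_m$ of $V$ and new vertices $z_1,\dots,z_{m-1}$. Put $Z_j=\{z_1,\dots,z_j\}$. For $0\le j\le m$, let $S_j$ consist of the unions $\sigma_1\cup\dots\cup\sigma_m$, where $\sigma_i\subseteq V_i$ belongs to $E$ for $i\le j$ and to $T$ for $i>j$. These unions have size $3m-j$. Define
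$$T^{[m]}=\bigcup_{j=0}^{m-1}\{\sigma\cup Z_j:\sigma\in S_j\},\qquad E^{[m]}=\bigcup_{j=1}^{m}\{\sigma\cup Z_{j-1}:\sigma\in S_j\}.$$
Orient each simplex by concatenating its factors. Let $D_j:\mathbb Z^{S_{j-1}}\to\mathbb Z^{S_j}$ apply $\partial_W$ in factor $j$.

A facet of $\sigma\cup Z_j\in T^{[m]}$ lies in $E^{[m]}$ in exactly two cases. Either it replaces $\sigma_{j+1}$ by a side in $E$, or $j\ge1$ and it omits $z_j$. Thus $P(W^{[m]})$ is the quotient of $\bigoplus_{j=1}^m\mathbb Z^{S_j}$ by
$$D_1\xi\quad(\xi\in\mathbb Z^{S_0}),\qquad D_{j+1}\xi+(-1)^{3m-1}\xi\quad(\xi\in\mathbb Z^{S_j},\ 1\le j<m).$$
The second family eliminates all summands but the last. The first family then becomes the image of $D_m\cdots D_1=\partial_W^{\otimes m}$.

For equivalence, Duplicator plays separately in each $V_i$ and fixes each $z_j$. Membership in the two relations depends only on the intersections with these parts. □

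*Proof of Theorem 5.* Put $m=\lfloor(d+1)/3\rfloor$, and build $W_c=W_c(q,1)$ for $k+d\le2k$ pebbles. Let $X$ and $Y$ be the realizations of $W_0^{[m]}$ and $W_1^{[m]}$. They have $O(dkq)$ vertices and dimension at most $d$. Lemmas 14, 17 and 18 give $X\equiv_kY$.

The matrices $\partial_{W_0}$ and $\partial_{W_1}$ have the same shape and, by Lemma 16, the same rank. All their nonzero Smith entries are $1$, except for one entry $q$ in the first matrix. Tensoring the Smith decompositions gives cokernels of equal free rank. The first has a summand $\mathbb Z/q^m$, and the second is free. Lemma 14 completes the proof. □

*Proof of Corollary 6.* The upper bound follows from Theorem 4 and $\kappa\ge k/(6d+6)$. For the lower bound, put $j=\lg_p(n/(Cdk))$. If $j\ge1$, apply Theorem 5 with $q=p^j$ and pad both complexes with isolated vertices, which Duplicator fixes.

At $k=(3d+3)(\lfloor n/p\rfloor+1)$, Theorem 4 has $h=0$, so the mod-$p$ Betti numbers agree. Conversely, suppose that $k=\lfloor n/(Cdp)\rfloor\ge d$. Theorem 5 with $q=p$ gives equal rational Betti numbers and $p$-torsion on exactly one side. Universal coefficients then give different mod-$p$ Betti numbers. If instead this $k$ is less than $d$, then $1+n/p=O_d(1)$ and the lower bound is trivial. Proposition 2 transfers the threshold to $\mathsf{Obs}_k$. □

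### D.2 Compressing a telescope

A bounded-degree 2-complex on $r$ vertices has a proper colouring with $O(\sqrt r)$ colours in which distinct edges receive distinct colour pairs (Newman, 2019, Lemma 3). We adapt Newman's identification argument to windows.

**Lemma 19.** *The telescope in $W_c(q,M)$, or a closed telescope, can be reduced to $O(\sqrt{1+\log M})$ vertices without changing $\partial_W$. Lemma 17 remains valid.*

*Proof.* Colour the subcomplex of $K$ induced on the telescope as above, identically for both twists. Identify vertices of equal colour.

No internal edges collapse or merge. Every edge leaving the telescope starts at $\omega$ or $-\omega$. These two vertices are adjacent and receive different colours, so no outgoing edges merge either. Hence all edges, triangles and their incidences are retained, and $\partial_W$ is unchanged. The shifts in Lemma 17 still fix every face that meets the telescope. □

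### D.3 Minimum sizes

We use Kalai's bound: a $d$-complex on $n$ vertices has torsion of order at most $(d+1)^{\frac12\binom{n-2}{d}}$ in $H_{d-1}$ (Kalai, 1983; see Newman, 2019, §1).

*Proof of Theorem 8.* **Lower bound.** By Proposition 2, a blindspot satisfies $X\equiv_{k-1}Y$. If $n<p\lfloor(k-1)/9\rfloor$, Theorem 4 gives a chain isomorphism over $\mathbb Z_{(p)}$, and no ring $\mathbb Z/p^j$ separates the pair. Hence $n=\Omega(kp)$.

The free ranks of $H_1$ agree by Theorem 4, and $H_1(\,\cdot\,;\mathbb Z/p^j)\cong H_1\otimes\mathbb Z/p^j$. Suppose that neither group had an element of order $p^s$. Agreement at $j=s-1$ would then identify their entire $p$-torsion and force agreement at $j=s$. Kalai's bound therefore gives $p^s\le3^{n^2/4}$, so $n=\Omega(\sqrt{s\log p})$.

**Upper bound.** Build $W_c(p,p^{s-1})$ for $3(k+3)+2$ pebbles. Add a disjoint closed telescope for $p^s$, which Duplicator fixes. Compress both telescopes and take realizations.

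The complexes have $O(kp+\sqrt{s\log p})$ vertices and $O(kp^2+s\log p)$ faces. Lemmas 14–17 and 19 give the stated groups and $X\equiv_{3(k+3)}Y$. Proposition 2 gives equal observations. Every edge of $K$ lies in a triangle, and every vertex lies on a flap side in $L$. The realizations are therefore pure.

Each integral chain complex splits into copies of $\mathbb Z$ and blocks $\mathbb Z\xrightarrow{a}\mathbb Z$. The face numbers and the ranks of $H_0$ and $H_1$ agree. Given the stated torsion, the two lists of summands coincide except for one block, with $a=p^s$ on one side and $a=p^{s-1}$ on the other. These blocks become isomorphic over every field and over $\mathbb Z/p^j$ for $j<s$. At $j=s$, the orders of the first homology groups differ by a factor of $p$. □

*Proof of Theorem 7.* Theorem 4 gives $1\le g\le20\lg_p(n/\lfloor k/15\rfloor)$, so $n\ge\lfloor k/15\rfloor p^{g/20}$. Kalai's bound gives $n=\Omega(\mu^{1/4})$.

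For the construction, list the pairs $(\lambda_j(G),\lambda_j(G'))$ that are not both zero. There are $J=O(\mu)$ of them. Realize each pair $(\lambda,\lambda')$ by two 2-windows:

- If $\lambda>\lambda'$, use $W_0(p^{\lambda-\lambda'},p^{\lambda'})$ and $W_1(p^{\lambda-\lambda'},p^{\lambda'})$, built for $k+4$ pebbles.
- If $\lambda<\lambda'$, exchange the roles of the two sides.
- If $\lambda=\lambda'$, use a closed telescope for $p^\lambda$ on both sides.

Let windows with the same signed difference $\lambda-\lambda'$ share their fibre vertices. This uses $O(k\sum_{i\le g}p^i)=O(kp^g)$ vertices. Compress each telescope and embed it in one common pool of $O(\sqrt\mu)$ further vertices. Different windows may overlap.

Choose distinct two-element labels $\ell_1,\dots,\ell_J$ from a new set of $O(\sqrt J)$ vertices. On each side, adjoin $\ell_j$ to every member of $E$ and $T$ in the $j$th window, and take the union over $j$. This is a 4-window. A retained facet must keep both label vertices, so its matrix is the direct sum of the $J$ original matrices. The two cokernels therefore have torsion $G$ and $G'$.

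Duplicator fixes the labels and the pool, and plays one copy of the strategy of Lemma 17 for each nonzero signed difference. That strategy is independent of $M$, so it serves all windows sharing those fibres at once. Lemma 14 gives the required complexes. □

## E RELATED WORK

| Source | Inherited result or idea | Addition here |
|---|---|---|
| Anonymous (2026) | Coefficient depth, joint blindspots with $O(k^2p^{4s})$ cells, and homology presented by twisted affine systems. | The optimal vertex count, and a bound on every possible torsion discrepancy. |
| Cai et al. (1992); Atserias et al. (2007) | Twisted systems over a fixed group and the moving-defect strategy. | A simplicial realization with vertex count linear in the modulus, and its tensor amplification. |
| Holm (2010); Dawar et al. (2019) | Rational rank in counting logic; algebras of counting types on CFI structures in coprime characteristic. | Integral comparison for arbitrary structures and all primes. |
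| Brouwer & van Eijl (1992); Hanaki (2000); Ducey et al. (2019) | Parameters determine modular information under arithmetic conditions. The case $p>n$ of Theorem 4 is essentially a consequence of the known semisimplicity theory. | The threshold $p=\Theta_d(n/k)$, and a quantitative bound below it. |
| Reiner (1975) | Lattices over maximal orders, and the trace-duality bound familiar from group rings. | Their application to pinned type algebras. |
| Zemlyachenko's method, in Babai (1981) | Individualization to reduce colour valence. | Individualization to remove divisible class sizes, in any fixed arity. |
| Newman (2019), with a telescope credited there to Speyer | Repeated doubling and vertex identification for one prescribed group. | Their use within an indistinguishable pair. |
| Ghrist & Ding (2025) | Arithmetic barcodes, and agreement of short bars for congruent matrices. | Approximate agreement of all bars under logical equivalence, with no common basis. |
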